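# Few Multipliers of Low Index in Second-Order Conditions for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ben-Tal's second-order conditions, the Fritz John multiplier varies with the critical direction. We bound both the number of multipliers needed and their Morse indices. Scale the functions so that their Hessians have norm at most one, and suppose that the maximum of the objective increment and the constraint violation grows quadratically with modulus $\gamma\in(0,1)$. Let the multipliers span a space of dimension $\kappa$, and let the critical cone have dimension $r$ modulo its lineality space. Then $(2\kappa)^{O(\gamma^{-2}\ln(r+2))}$ multipliers, each of index $O(\gamma^{-2}\ln 2\kappa)$ on the lineality space, serve all critical directions. For a single direction, the index can be lowered to $4\ln(2\kappa)/\ln(1/(1-\gamma^2))$, which is asymptotically exact as $\kappa\to\infty$. For small $\gamma$, the exponent in the count has the right order when $r=0$ and when $(\ln\kappa)^3\le r\le\kappa$. Without growth, versions with a prescribed tolerance hold.

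**Key Words.** Nonlinear programming, second-order conditions, Fritz John multipliers, Morse index, quadratic growth.

## 1. Introduction

We consider the problem

$$
\text{(NLP)}\qquad \min f^0(x),\quad\text{subject to } f^k(x)\le0,\ k\in I,\quad h^j(x)=0,\ j\in J,\quad x\in R^n,
$$

with finitely many twice continuously differentiable functions. Let $x^*$ be feasible, and let $I^*$ index the active inequalities. Multiplying a function by a positive constant does not change the minimizers. We therefore assume throughout that

$$
\|\nabla^2f^k(x^*)\|\le1,\quad k\in\{0\}\cup I^*,\qquad \|\nabla^2h^j(x^*)\|\le1,\quad j\in J,
$$

in the operator norm. Primes denote transposes. We use the following objects.

(i) $\Lambda$ is the set of *multipliers* $\lambda=(y,\mu)$, indexed by $\{0\}\cup I^*$ and $J$, such that
$$y\ge0,\qquad\|\lambda\|_1=1,\qquad\sum y_k\nabla f^k(x^*)+\sum\mu_j\nabla h^j(x^*)=0.$$
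The Hessian of the Lagrangian is $A(\lambda)=\sum y_k\nabla^2f^k(x^*)+\sum\mu_j\nabla^2h^j(x^*)$. We put $\kappa=\dim\operatorname{span}\Lambda$.

(ii) $D$ is the cone of *critical directions*, defined by $\nabla f^k(x^*)d\le0$ for $k\in\{0\}\cup I^*$ and $\nabla h^j(x^*)d=0$ for $j\in J$. Its lineality space is $T=D\cap(-D)$, and $r=\dim\operatorname{span}D-\dim T$. If some multiplier has all $y_k>0$, then $D=T$ and $r=0$.

(iii) Let
$$\theta(x)=\max\{f^0(x)-f^0(x^*);\ f^k(x),\,k\in I^*;\ |h^j(x)|,\,j\in J\}.$$
For $0\le\gamma<1$, a *$\gamma$-minimizer* is a local minimizer $x^*$ such that
$$\theta(x)\ge\tfrac12\gamma|x-x^*|^2-o(|x-x^*|^2).$$
Every local minimizer is a $0$-minimizer.

The main theorem of Ben-Tal (Ref. 1, Theorem 3.2) states that, at a local minimizer, every $d\in D$ has a $\lambda\in\Lambda$ with
$$d'A(\lambda)d\ge0.\tag{1}$$
Strict inequality for all $d\ne0$ is sufficient for optimality, and it holds exactly when $x^*$ is a $\gamma$-minimizer for some $\gamma>0$; see also Refs. 2 and 3. Even then, a fixed multiplier need not exist (Ref. 4). We ask how many multipliers are needed, and how far their Hessians must be from positive definiteness. Table 1 gives the answers.

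**Table 1.** Multipliers at a $\gamma$-minimizer, $0<\gamma<1$.

| | Earlier bound | Present bound | Examples with $\kappa\to\infty$ |
|---|---|---|---|
| Number needed for all $d\in D$ | The number of extreme multipliers, which can be exponential in $\kappa$ | $(2\kappa)^{1300\gamma^{-2}\ln(r+2)}$ | $\kappa^{c\gamma^{-2}\ln(r+2)}$, if $\gamma\le1/100$ and either $r=0$ or $(\ln\kappa)^3\le r\le\kappa$ |
| Index on $T$ of a multiplier for a given $d$ | The corank of the active constraints, which is at least $\kappa-1$ | $\dfrac{4\ln(2\kappa)}{\ln(1/(1-\gamma^2))}$ | The same, times $1-o(1)$ |

Three comments on the table are in order.

(i) No constraint qualification is assumed, and $n$ does not appear. For fixed $\gamma$, the number of multipliers is polynomial in $\kappa$ under strict complementarity. In general it is quasipolynomial in $\kappa$ and $r$, and no polynomial bound holds for small $\gamma$.

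(ii) The two improvements hold together. The multipliers counted in the first row all have index at most $6\gamma^{-2}\ln(2\kappa)$ on $T$.

(iii) For $\gamma=0$, the results hold up to a tolerance $\varepsilon$, which replaces $\gamma$ in the count and in (ii). Like (1), they are uninformative if $\gamma=0$ and the equality gradients are linearly dependent.

Fixed multipliers are known to exist under rank assumptions; see Refs. 5 and 6. Without such assumptions, the closest earlier result is that of Arutyunov (Refs. 7 and 8). He showed that the multiplier in (1) can be chosen with index at most the corank, that is, the number of active constraints minus the rank of their gradients. His theorem requires no growth, and we do not improve it for $\gamma=0$. For each fixed $\gamma>0$, we replace its linear bound by a logarithmic one with the exact leading constant.

We first treat systems of quadratic forms, and several tools are borrowed. Random vectors were used to bound the nonconvexity of such systems in Refs. 9 and 10. The quantity $W$ below is known as the Shtarkov sum or total sensitivity, and its bound by the dimension is standard (Ref. 11). Reweighting a measure to reduce its covariance is an idea from Refs. 12 and 13; we combine it with the matrix inequality of Ref. 14. The greedy and random covering arguments are classical.

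## 2. Conditions for Systems of Quadratic Forms

Let $A_1,\dots,A_m$ be symmetric operators of norm at most one on a Euclidean space $V$. Let $K$ be a nonempty compact convex set of probability vectors in $R^m$, and write $A(\pi)=\sum\pi_iA_i$. In this section, $D\subset V$ is any convex cone containing a subspace $T$, and $r=\dim V-\dim T$. We assume that, for some $\gamma\in[0,1)$,
$$\max_{\pi\in K}x'A(\pi)x\ge\gamma|x|^2,\qquad x\in D.\tag{2}$$

Put $w_i=\max_{\pi\in K}\pi_i$ and $W=\sum w_i$. By Jensen's inequality,
$$\exp\Big(\sum\pi_iz_i\Big)\le\sum w_ie^{z_i},\qquad\pi\in K,\ z\in R^m.\tag{3}$$

Define
$$H(s)=(1+s)\ln\frac{1+s}{1+\gamma}+(1-s)\ln\frac{1-s}{1-\gamma}.$$
Then $H(\gamma)=H'(\gamma)=0$ and $H''\ge2$. For $-1<\beta\le\gamma$, let $H_\beta$ equal $0$ for $s\ge\gamma$, equal $H$ on $[\beta,\gamma]$, and follow the tangent to $H$ at $\beta$ for $s\le\beta$. This function is convex, nonnegative, and nonincreasing, and
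$$H_\beta(s)\ge(\gamma-\beta)^2+2(\gamma-\beta)(\beta-s),\qquad s\le\beta.\tag{4}$$
We write $A|_F$ for the operator of the quadratic form $A$ restricted to a subspace $F$.

**Lemma 2.1.** For every $\beta\in(-1,\gamma]$ and $d\in D$, there is $\pi\in K$ such that
$$d'A(\pi)d\ge\beta|d|^2,\qquad\operatorname{tr}H_\beta\big(A(\pi)|_{T+Rd}\big)\le4\ln W.$$

**Proof.** The case $\beta=\gamma$ is (2), so let $\beta<\gamma$. Each $x\in T+Rd$ has $x\in D$ or $-x\in D$. Hence we may assume that $V=T+Rd$ and that (2) holds on $V$. Put
$$P_i=\tfrac12(\mathrm{Id}+A_i),\qquad p=\tfrac12(1+\gamma),\qquad q=\tfrac12(1+\beta),$$
$$\psi(\eta)=\ln(1-p+pe^{-\eta}),\qquad\eta_0=\ln\frac{p(1-q)}{q(1-p)}>0.$$
For $0\preceq Y\preceq\eta_0\mathrm{Id}$ and $a\ge0$, let
$$G_i(Y,a)=\operatorname{tr}P_iY+\operatorname{tr}\psi(Y)+a\,d'(P_i-q\,\mathrm{Id})d.$$
We first construct a Gaussian vector $x$, depending only on $Y,a,d$, such that
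$$\mathbb E\exp\big(\tfrac12x'(P_i-p\,\mathrm{Id})x\big)\le\exp\big(\tfrac12G_i(Y,a)\big)\quad\text{for all }i.\tag{5}$$

The increasing function $\sigma(\eta)=(e^\eta-1)/(p+(1-p)e^\eta)$ satisfies
$$1+p\sigma=e^{-\psi},\qquad 1-(1-p)\sigma=e^{-\eta-\psi},\qquad\frac{\sigma}{1+p\sigma}=1-e^{-\eta}.\tag{6}$$
Let $\Sigma=\sigma(Y)$, $\sigma_0=\sigma(\eta_0)$, and $x=u+\Sigma^{1/2}g$, where $g$ is standard Gaussian and $u$ will be chosen below. Write $P=P_i$ and $B=P-p\,\mathrm{Id}$. Since $(1-p)\sigma_0<1$, completing the square shows that twice the logarithm of the left side of (5) equals
$$-\ln\det(\mathrm{Id}-\Sigma^{1/2}B\Sigma^{1/2})+\max_g\big[(u+\Sigma^{1/2}g)'B(u+\Sigma^{1/2}g)-|g|^2\big].\tag{7}$$

Put $S=\mathrm{Id}-e^{-Y}$ and $\phi(t)=-\ln(1-t)$. Factoring out $\mathrm{Id}+p\Sigma$ and using (6), we find that the first term of (7) is
$$\operatorname{tr}\psi(Y)+\operatorname{tr}\phi(P^{1/2}SP^{1/2}).$$
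As $\phi$ is convex and $\phi(0)=0$, we have $\phi(v'Sv)\le v'\phi(S)v=v'Yv$ whenever $|v|\le1$. Apply this to $v=P^{1/2}e$, with $e$ running through an orthonormal eigenbasis of $P^{1/2}SP^{1/2}$. The first term of (7) is thus at most $\operatorname{tr}\psi(Y)+\operatorname{tr}PY$.

Since $\Sigma\preceq\sigma_0\mathrm{Id}$, the second term is at most
$$\max_v\big[(u+v)'B(u+v)-|v|^2/\sigma_0\big]=u'B(\mathrm{Id}-\sigma_0B)^{-1}u.$$
By (6), $1+p\sigma_0=(1-q)/(1-p)$ and $1-(1-p)\sigma_0=q/p$. Consequently,
$$\frac{t-p}{1-\sigma_0(t-p)}\le c\,(t-q),\qquad 0\le t\le1,\qquad c=\frac{p(1-p)}{q(1-q)},$$
because the left side is convex and equality holds at $t=0$ and $t=1$. The second term is therefore at most $c\,u'(P-q\,\mathrm{Id})u$. Choosing $u=(a/c)^{1/2}d$ proves (5).

For each value of $x$, (2) provides $\pi\in K$ with $\sum\pi_i\,x'(P_i-p\,\mathrm{Id})x\ge0$. By (3),
$$\exp\Big(-\tfrac12\max_{\pi\in K}\sum\pi_iG_i\Big)\le\sum w_i\exp\big(\tfrac12x'(P_i-p\,\mathrm{Id})x-\tfrac12G_i\big).$$
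Taking expectations gives $\max_\pi\sum\pi_iG_i(Y,a)\ge-2\ln W$.

This sum is continuous, affine in $\pi$, and convex in $(Y,a)$, and $K$ is compact. By the minimax theorem (Ref. 15), a single $\pi\in K$ satisfies
$$\sum\pi_iG_i(Y,a)\ge-2\ln W\quad\text{for all admissible }(Y,a).$$
Letting $a\to\infty$ gives the first assertion. For the second, take $a=0$ and $Y$ diagonal in an eigenbasis of $A(\pi)$, and use
$$\max_{0\le\eta\le\eta_0}\big[-t\eta-\psi(\eta)\big]=\tfrac12H_\beta(2t-1),\qquad0\le t\le1.$$
Here the maximum is attained at $\eta=0$ if $t\ge p$, at $\eta_0$ if $t\le q$, and at $e^\eta=p(1-t)/(t(1-p))$ otherwise. □

Define the compact convex set
$$K_\beta=\{\pi\in K:\operatorname{tr}H_\beta(A(\pi)|_T)\le4\ln W\}.$$
Lemma 2.1 and eigenvalue interlacing give
$$\max_{\pi\in K_\beta}d'A(\pi)d\ge\beta|d|^2,\qquad d\in D.\tag{8}$$
We next show that a small subset of $K_\beta$ does nearly as well. Below, $\|B\|_p$ is the Schatten norm, that is, the $\ell_p$ norm of the eigenvalues of the symmetric operator $B$.

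**Lemma 2.2.** Let $\nu$ be a finitely supported probability measure on the unit sphere of $V$, and let $s>0$ and $p\ge2$. There is a probability measure $\tilde\nu\le e^{sp/2}\nu$ under which $\operatorname{Cov}(x)\preceq s^{-1}\mathrm{Id}$ and
$$\ln\mathbb E\exp(x'Bx-\mathbb E\,x'Bx)\le\|B\|_p^2/s\quad\text{for all symmetric }B.\tag{9}$$

**Proof.** For $\xi=(B,v)$, put
$$\xi(x)=x'Bx+v'x,\qquad N(\xi)^2=\frac{\|B\|_p^2}{p-1}+|v|^2,\qquad\Phi(\xi)=\ln\int e^{\xi(x)}d\nu.$$
On the sphere, $\xi(x)\le\sqrt p\,N(\xi)$. Hence $\Phi-N^2/(2s)$ attains a nonnegative maximum at some $\xi_0$. Let $\tilde\nu$ have density $\exp(\xi_0(x)-\Phi(\xi_0))$ with respect to $\nu$. The logarithm of this density is at most
$$\sqrt p\,N(\xi_0)-N(\xi_0)^2/(2s)\le sp/2.$$

Ball, Carlen, and Lieb (Ref. 14) proved that, for $p\ge2$,
$$\|X+B\|_p^2+\|X-B\|_p^2\le2\|X\|_p^2+2(p-1)\|B\|_p^2.$$
Comparing $\xi_0$ with $\xi_0\pm\xi$ and adding, we obtain, under $\tilde\nu$,
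$$\ln\mathbb Ee^{\xi(x)}+\ln\mathbb Ee^{-\xi(x)}\le(\|B\|_p^2+|v|^2)/s.$$
For $B=0$, expansion at $v=0$ gives the covariance bound. For $v=0$, the inequality $\ln\mathbb Ee^{-\xi(x)}\ge-\mathbb E\xi(x)$ gives (9). □

For the rest of this section, let $\kappa\ge1$ satisfy $W\le2\kappa$ and $\dim\operatorname{span}A(K)\le\kappa$. Fix $0<\varepsilon\le1$, and put
$$\beta=\gamma-\varepsilon/2,\qquad\ell=\ln(2\kappa),\qquad s=625\,\ell/\varepsilon^2,\qquad p=4\ln(r+2).$$

**Lemma 2.3.** For every finitely supported probability measure $\nu$ on the unit vectors of $D$, some $\pi\in K_\beta$ satisfies
$$\nu\{x:x'A(\pi)x\ge\gamma-7\varepsilon/8\}\ge(\varepsilon/16)e^{-sp/2}.$$

**Proof.** Expectations refer to the measure $\tilde\nu$ of Lemma 2.2. Let $\bar x$ be its mean and $\Sigma$ its covariance. Let $G$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $(r+1)^{-2}$, and put
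$$F=G+T^\perp+R\bar x.$$
As $\operatorname{tr}\Sigma\le1$, we have $\dim F\le(r+2)^2$. Write $\Pi$ for orthogonal projections, and split $x=u+v$ with $u=\Pi_Fx$. Then $v\in F^\perp\subset T$, so $u\in D$. We estimate the three terms of $x'A(\pi)x$ in turn.

First, $\|\Pi_FA_i\Pi_F\|_p^2\le(r+2)^{4/p}<3$. Put $z_i=u'A_iu-\mathbb E\,u'A_iu$. By (3), (9), and Jensen's inequality,
$$\mathbb E\max_{\pi\in K}\sum\pi_iz_i\le\inf_{t>0}\frac{\ell+3t^2/s}{t}=2\sqrt{3\ell/s}.$$
Applying (8) to $u$ and averaging, we obtain a fixed $\pi\in K_\beta$ with
$$\mathbb E\,u'A(\pi)u\ge\beta\,\mathbb E|u|^2-2\sqrt{3\ell/s}.\tag{10}$$

Second, $\bar x\in F$ and $\Sigma G\subset G$, so
$$\mathbb E\,vu'=\Pi_{F^\perp}\Sigma\,\Pi_{F\cap G^\perp}.$$
This operator has rank at most $r+1$. Its norm is at most $\min\{s^{-1},(r+1)^{-2}\}\le s^{-1/2}/(r+1)$. Therefore,
$$|\mathbb E\,u'A(\pi)v|\le s^{-1/2}.\tag{11}$$

Third, $\mathbb E\,vv'=\Pi_{F^\perp}\Sigma\,\Pi_{F^\perp}\preceq s^{-1}\Pi_T$. By (4), the positive part of $\beta\,\mathrm{Id}-A(\pi)|_T$ has trace at most $4\ell/\varepsilon$. Hence
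$$\mathbb E\,v'A(\pi)v\ge\beta\,\mathbb E|v|^2-4\ell/(\varepsilon s).\tag{12}$$

Since $\ell\ge\ln2$, (10)–(12) yield
$$\mathbb E\,x'A(\pi)x\ge\beta-\varepsilon\Big(\frac{2\sqrt3}{25}+\frac2{25\sqrt{\ln2}}+\frac4{625}\Big)\ge\gamma-\frac{3\varepsilon}4.$$
The quantity $x'A(\pi)x$ exceeds $\gamma-7\varepsilon/8$ by at most $2$. Thus the event in the lemma has $\tilde\nu$-probability at least $\varepsilon/16$. Finally, $\nu\ge e^{-sp/2}\tilde\nu$. □

**Theorem 2.1.** There is a set $\mathcal N\subset K_\beta$ with at most $(2\kappa)^{1300\varepsilon^{-2}\ln(r+2)}$ elements such that every unit $d\in D$ has a $\pi\in\mathcal N$ with $d'A(\pi)d>\gamma-\varepsilon$.

**Proof.** Associate with each unit $d\in D$ the function $\pi\mapsto d'A(\pi)d$ on $K$. In the supremum norm, these functions lie in the unit ball of a space of dimension at most $\kappa$. By volume comparison, at most $(1+32/\varepsilon)^\kappa$ of them form an $\varepsilon/16$-net for the rest.

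Apply Lemma 2.3 to the uniform measure on the corresponding directions. Add the resulting $\pi$ to $\mathcal N$, delete the directions with $d'A(\pi)d\ge\gamma-7\varepsilon/8$, and repeat. Each step removes a fraction at least $\rho=(\varepsilon/16)e^{-sp/2}$. The number of steps is thus at most
$$1+\frac{\kappa\ln(1+32/\varepsilon)}\rho\le\frac{513\kappa}{\varepsilon^2}(2\kappa)^{1250\varepsilon^{-2}\ln(r+2)}\le(2\kappa)^{1300\varepsilon^{-2}\ln(r+2)}.$$
Every unit $d\in D$ then has a $\pi\in\mathcal N$ with $d'A(\pi)d\ge\gamma-15\varepsilon/16$. □

## 3. Necessary Conditions for the General Problem

We return to the notation of Section 1. Let $\varphi^1,\dots,\varphi^m$ list the functions $f^0-f^0(x^*)$, $f^k$ for $k\in I^*$, and $\pm h^j$ for $j\in J$. Thus $\theta=\max_i\varphi^i$. Each $\lambda\in\Lambda$ defines a probability vector $\pi(\lambda)=(y,\mu^+,\mu^-)$ on this list.

The next lemma is the known quantitative form of (1); compare Refs. 2 and 3.

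**Lemma 3.1.** If $x^*$ is a $\gamma$-minimizer, then $\Lambda\ne\varnothing$ and
$$\max_{\lambda\in\Lambda}d'A(\lambda)d\ge\gamma|d|^2,\qquad d\in D.\tag{13}$$

**Proof.** If $\gamma=0$ or $d=0$, this is (1). Otherwise, expand the $\varphi^i$ along $x^*+td+\frac12t^2z$ as $t\downarrow0$. Since $\nabla\varphi^i(x^*)d\le0$, the growth condition gives
$$\max_i\big[\nabla\varphi^i(x^*)z+d'\nabla^2\varphi^i(x^*)d\big]\ge\gamma|d|^2\quad\text{for all }z.$$
Linear programming duality provides a probability vector $\pi$ with
$$\sum\pi_i\nabla\varphi^i(x^*)=0,\qquad\sum\pi_i\,d'\nabla^2\varphi^i(x^*)d\ge\gamma|d|^2>0.$$
Combining the weights of $h^j$ and $-h^j$ gives $\lambda$ with $0<\|\lambda\|_1\le1$. Normalizing it preserves the inequality. □

Let $K$ be the convex hull of $\{\pi(\lambda):\lambda\in\Lambda\}$. Put $\omega=\kappa$ if $J=\varnothing$, and $\omega=2\kappa$ otherwise.

**Lemma 3.2.** For this set $K$, we have $W\le\omega$.

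**Proof.** Choose a basis $e^1,\dots,e^\kappa\in\Lambda$ of $\operatorname{span}\Lambda$ with largest absolute determinant. By Cramer's rule, every $\lambda\in\Lambda$ has coordinates in $[-1,1]$ in this basis. Hence $|\lambda_k|\le\sum_l|e^l_k|$, and these bounds sum over $k$ to $\kappa$. Each equality index is counted twice in $W$. □

Now apply Section 2 with $V=\operatorname{span}D$ and $A_i=\nabla^2\varphi^i(x^*)|_V$. Lemma 3.1 gives (2). The operators $A(\pi)$, $\pi\in K$, are exactly the $A(\lambda)|_V$, $\lambda\in\operatorname{conv}\Lambda$, so they span a space of dimension at most $\kappa$.

**Theorem 3.1.** *Few Multipliers of Low Index.* Let $x^*$ be a $\gamma$-minimizer of Problem (NLP), with $0\le\gamma<1$, and let $0<\varepsilon\le1$. There is a set $\mathcal N\subset\operatorname{conv}\Lambda$ with the following properties:

(a) $\mathcal N$ has at most $(2\kappa)^{1300\varepsilon^{-2}\ln(r+2)}$ elements;

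(b) every nonzero $d\in D$ has a $\lambda\in\mathcal N$ with $d'A(\lambda)d>(\gamma-\varepsilon)|d|^2$;

(c) for every $\lambda\in\mathcal N$, at most $6\varepsilon^{-2}\ln\omega$ eigenvalues of $A(\lambda)|_T$ are less than or equal to $\gamma-\varepsilon$.

If $\varepsilon\le\gamma$, one can take $\mathcal N\subset\Lambda$.

**Proof.** Theorem 2.1 gives (a) and (b). By (4), with $\beta=\gamma-\varepsilon/2$, each eigenvalue counted in (c) contributes at least $3\varepsilon^2/4$ to $\operatorname{tr}H_\beta(A(\lambda)|_T)\le4\ln\omega$. This gives (c).

If $\varepsilon\le\gamma$, discard $\lambda=0$, which never satisfies (b), and normalize the other elements. Multiplication by a factor at least one preserves (b) and (c), because $\gamma-\varepsilon\ge0$. □

For a single direction, Lemmas 2.1 and 3.2 give the following sharper estimate.

**Theorem 3.2.** *Spectral Necessary Condition.* Let $x^*$ be a $\gamma$-minimizer of Problem (NLP), with $0\le\gamma<1$, and let $-1<\beta\le\gamma$. For every $d\in D$, there is $\lambda\in\operatorname{conv}\Lambda$ such that
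$$d'A(\lambda)d\ge\beta|d|^2,\qquad\operatorname{tr}H_\beta\big(A(\lambda)|_{T+Rd}\big)\le4\ln\omega.$$

The case $\beta=\gamma=0$ is equivalent to Ben-Tal's theorem.

**Corollary 3.1.** Let $x^*$ be a $\gamma$-minimizer, with $0<\gamma<1$. Every nonzero $d\in D$ has a $\lambda\in\Lambda$ such that $d'A(\lambda)d>0$ and the number of nonpositive eigenvalues of $A(\lambda)|_{T+Rd}$ is at most
$$\frac{4\ln\omega}{\ln\big(1/(1-\gamma^2)\big)}.\tag{14}$$

**Proof.** Apply Theorem 3.2 with $0<\beta<\gamma$. The multiplier is nonzero, and it can be normalized without changing any signs. Each nonpositive eigenvalue contributes at least
$$H_\beta(0)=\ln\frac{1-\beta^2}{1-\gamma^2}.$$
For small $\beta$, the number $4\ln\omega/H_\beta(0)$ has the same integer part as (14). □

**Remark 3.1.** If $J=\varnothing$, then $\operatorname{conv}\Lambda=\Lambda$. If the equality gradients are linearly independent, then $y\ne0$ throughout $\operatorname{conv}\Lambda$. In both cases, the multipliers above are nonzero even when $\gamma=0$.

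## 4. Sufficient Conditions

The converse of Lemma 3.1 for $\gamma>0$ is also known. We include the argument, which follows Ref. 1, Theorem 4.1, because the examples need the value of $\gamma$.

**Lemma 4.1.** Let $x^*$ be feasible and $0<\gamma<1$. If (13) holds for all nonzero $d\in D$, then $x^*$ is a $\gamma$-minimizer.

**Proof.** Suppose that the growth condition fails. Then there are $\gamma_1<\gamma$, numbers $t_l\downarrow0$, and unit vectors $d_l\to d$ with $\theta(x^*+t_ld_l)\le\frac12\gamma_1t_l^2$. First-order expansion shows that $d\in D$. For the multiplier given by (13),
$$\theta(x^*+t_ld_l)\ge\sum\pi_i(\lambda)\varphi^i(x^*+t_ld_l)=\tfrac12t_l^2\big(d'A(\lambda)d+o(1)\big),$$
a contradiction. So the growth condition holds. In particular, $\theta>0$ in a punctured neighborhood of $x^*$, and $x^*$ is a strict local minimizer. □

**Corollary 4.1.** Suppose that $D\ne\{0\}$ and that Ben-Tal's sufficient condition holds at the feasible point $x^*$; that is,
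$$\gamma^*=\min_{d\in D,\ |d|=1}\ \max_{\lambda\in\Lambda}d'A(\lambda)d>0.$$
Let $0<\gamma\le\gamma^*$ with $\gamma<1$. Then the condition remains true when $\Lambda$ is replaced by a suitable subset of at most $(2\kappa)^{1300\gamma^{-2}\ln(r+2)}$ multipliers, each of index at most $6\gamma^{-2}\ln\omega$ on $T$.

**Proof.** Combine Lemma 4.1 with Theorem 3.1 for $\varepsilon=\gamma$. □

## 5. Sharpness of the Bounds

The examples share one construction. Let $C$ be either the whole space or a simplicial cone described by its facet inequalities. Let $\mathcal A_1,\dots,\mathcal A_L$ be lists of $M$ symmetric matrices each, all of norm at most one, such that
$$\max_{A\in\mathcal A_l}x'Ax\ge\gamma|x|^2,\qquad x\in C,\quad l=1,\dots,L.\tag{15}$$
Consider the problem
$$\min\ \tfrac12\gamma|x|^2+\sum_lz_l,\quad\text{subject to } x\in C,\quad\tfrac12x'Ax-z_l\le0,\quad A\in\mathcal A_l,\ l=1,\dots,L.\tag{16}$$

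At the origin, the Mangasarian–Fromovitz constraint qualification holds and $D=C\times\{0\}$. A multiplier gives weight $1/(L+1)$ to the objective, the same total weight to each list, and no weight to the facets of $C$. Thus $\kappa=L(M-1)+1$, and the Hessians in $x$ are
$$\frac{\gamma\,\mathrm{Id}+B_1+\dots+B_L}{L+1},\qquad B_l\in\operatorname{conv}\mathcal A_l.\tag{17}$$
For $0<\gamma<1$, the origin is a $\gamma$-minimizer by (15) and Lemma 4.1.

We use the following concentration inequality (Ref. 16, Theorem 5.17). Let $F$ be $b$-Lipschitz on a product of copies of $SO(n)$, for the $\ell_2$ sum of the Frobenius metrics. Then, under Haar measure,
$$\mathbb P(F\ge\mathbb EF+t)\le\exp\big(-(n-2)t^2/(24b^2)\big).\tag{18}$$

**Proposition 5.1.** Let $0<\gamma<1$, $-1<\beta<\gamma$, and $\delta>0$. There are problems (16), with $r=0$ and $\kappa$ arbitrarily large, in which $A(\lambda)|_T$ has at least $(4-\delta)\ln\kappa/H(\beta)$ eigenvalues below $\beta$ for every $\lambda\in\Lambda$. Hence the constant $4$ in Theorem 3.2 and Corollary 3.1 cannot be lowered.

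**Proof.** Fix $\alpha\in(-1,\beta)$, take $C=R^n$ and $L=n$, and let $n\to\infty$. Let $\Delta$ be diagonal, with $k=\lfloor n(1+\alpha)/2\rfloor$ entries equal to $1$ and the others equal to $-1$. Let $A=U\Delta U'$, with $U$ uniform on $SO(n)$.

For a unit vector $x$, the variable $(1+x'Ax)/2$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Stirling's formula, applied to its density, gives
$$p_n:=\mathbb P(x'Ax\ge\gamma+1/n)=\exp\big(-nH(\alpha)/4+o(n)\big).$$
Fill the lists with independent copies of $A$, taking $M=\lceil n^2/p_n\rceil$. The sphere has a $1/(2n)$-net with at most $(1+4n)^n$ points, and $x'Ax$ is $2$-Lipschitz on the sphere. So (15) fails with probability at most $n(1+4n)^ne^{-n^2}\to0$. Moreover,
$$\ln\kappa=nH(\alpha)/4+o(n).\tag{19}$$

Put $Z=A-(\operatorname{tr}\Delta/n)\mathrm{Id}$. Then $\mathbb EZ=0$, $\operatorname{tr}Z=0$, and $\operatorname{tr}Z^2\le n$. For independent copies $Z_1,Z_2$, condition on $Z_2$ and apply (18) with $b=2\sqrt n$. This gives
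$$\mathbb P(\operatorname{tr}Z_1Z_2\ge n^{3/4})\le\exp\big(-(n-2)\sqrt n/96\big).$$
There are only $e^{O(n)}$ pairs. Hence, with probability tending to one, every average $\bar Z$ of one $Z$ from each list satisfies
$$\operatorname{tr}\bar Z^2\le1+n^{3/4}.$$
By convexity, the same holds for convex combinations of such averages, which we also denote by $\bar Z$.

The matrices (17) have the form $\alpha_n\mathrm{Id}+\frac n{n+1}\bar Z$, where $\alpha_n\to\alpha$. Each therefore has $n-o(n)$ eigenvalues below $\beta$, uniformly in the multiplier. The claim follows from (19) when $\alpha$ is close enough to $\beta$. □

Call $\mathcal N\subset\Lambda$ *complete* if every $d\in D$ satisfies (1) with some $\lambda\in\mathcal N$.

**Proposition 5.2.** There is an absolute constant $c>0$ with the following property. For every $0<\gamma\le1/100$, there are problems (16) in which every complete set has at least $\kappa^{c\gamma^{-2}\ln(r+2)}$ elements, in each of these cases:

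(a) $\kappa$ is arbitrarily large and $r=0$;

(b) $\kappa$ is arbitrarily large and $r$ is any integer with $(\ln\kappa)^3\le r\le\kappa$.

**Proof.** (a) Use the preceding construction with $\alpha=-\gamma$. Since $H(-\gamma)\le5\gamma^2$, we have $\ln M\le\ln\kappa\le\frac32\gamma^2n$ for large $n$.

For a fixed unit $x$ and a fixed choice of one matrix from each list, (18) with $b=2/\sqrt n$ gives
$$\mathbb P(|x'\bar Zx|\ge14\gamma)\le2e^{-2\gamma^2n^2}$$
for large $n$. Take a union bound over the $M^n$ choices and over a $1/4$-net of at most $9^n$ points. With probability tending to one, $\|\bar Z\|\le28\gamma$ for all choices, and hence for all multipliers.

For large $n$, inequality (1) at a unit $x$ requires $x'\bar Zx\ge\gamma/2$. This function has mean zero on the sphere and is $56\gamma$-Lipschitz. By (18), applied to the first column of $U$, each multiplier serves a fraction at most $e^{-c_1n}$ of the sphere, with $c_1>0$ absolute. A complete set thus has at least $e^{c_1n}\ge\kappa^{c_1/(2\gamma^2)}$ elements.

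(b) Let $j\to\infty$, and put
$$b=100\gamma,\qquad L=j^2,\qquad M=1+\lceil e^{9b^2j}\rceil,\qquad N=r-1.$$
Then $\ln\kappa=(9b^2+o(1))j$, so $j^2\le N\le e^{10j}$ for large $j$. Take
$$C=\Big\{x=(t,u)\in R\times R^N:\ u\ge0,\ t\ge j^{-1/2}\sum u_i\Big\}.$$
Define the forms $Q_0(x)=t^2-|u|^2$ and $Q_\tau(x)=\sum\tau_iu_i^2$. Each list consists of the forms $\frac12Q-\gamma|x|^2$, where $Q$ is either $Q_0$ or one of $M-1$ forms $Q_\tau$. The $\tau$ are independent uniform sign vectors.

To verify (15), we need $Q(x)\ge4\gamma|x|^2$ for some $Q$ in each list. If $t\ge2|u|$, then $Q_0$ suffices. Otherwise, $|u|^2\ge|x|^2/5$, and the vector $a_i=u_i^2/|u|^2$ belongs to the set $\mathcal P$ of probability vectors with $\sum\sqrt{a_i}\le2\sqrt j$. It is then enough to find $\tau$ in the list with $\tau'a\ge20\gamma$.

Fix $a\in\mathcal P$. At most $8j$ indices have $\sqrt{a_i}>1/(4\sqrt j)$, and they carry mass at least $1/2$. Force each of these signs to be $1$, independently with probability $b$, and leave all unforced signs uniform. The forced mass has mean at least $b/2$, so it is at least $b/4$ with probability at least $b/4$. The remaining sum is symmetric. Hence $\tau'a\ge b/4=25\gamma$ with probability at least $b/8$ under this biased law.

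The density of the biased law has second moment at most $(1+b^2)^{8j}$. By the Cauchy–Schwarz inequality, uniform signs satisfy
$$\mathbb P(\tau'a\ge25\gamma)\ge(b/8)^2e^{-8b^2j}.$$
Deleting the entries with $\sqrt{a_i}\le\gamma/(2\sqrt j)$ removes mass at most $\gamma$ and leaves at most $4j/\gamma$ entries. Therefore $\mathcal P$ contains a $4\gamma$-net in $\ell_1$ with at most $(3N/\gamma)^{\lceil4j/\gamma\rceil}=e^{O(j^2)}$ elements, for fixed $\gamma$. Thus (15) fails with probability at most
$$L\exp\big(O(j^2)-(b/8)^2e^{b^2j}\big)\to0.$$

Next, choose from each list either one sign vector or the zero vector, and let $\bar\tau$ be the average of the $L$ choices. For a fixed nonempty index set $S$, Hoeffding's inequality shows that
$$\sum_{i\in S}\bar\tau_i\le5b\sqrt{|S|j}=500\gamma\sqrt{|S|j}\tag{20}$$
fails with probability at most $e^{-12.5b^2j^3}$. There are $M^L=e^{(9b^2+o(1))j^3}$ choices and $e^{o(j^3)}$ sets with $|S|\le j^{3/2}$. We may therefore assume (20) for all of them, and hence for all convex combinations of the vectors $\bar\tau$.

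For a set $S$ of $j$ indices, let $x_S$ have $t=1/\sqrt2$, with $u_i=(2j)^{-1/2}$ on $S$ and $u_i=0$ elsewhere. This is a unit vector of $C$, and $Q_0(x_S)=0$. By (17), a multiplier satisfies (1) at $x_S$ only if its vector $\bar\tau$ satisfies
$$\sum_{i\in S}\bar\tau_i\ge4\gamma j(1-1/L)\ge2\gamma j.$$

Put $X=\{i:\bar\tau_i>\gamma\}$. For large $j$, (20) gives $|X|\le500^2j$. The last display forces $\sum_{S\cap X}\bar\tau_i\ge\gamma j$, so (20) also gives $|S\cap X|\ge j/500^2$. Since $N\ge j^2$, the fraction of sets $S$ with this property is, for large $j$, at most
$$2^j\big(500^2j/N\big)^{j/500^2}\le N^{-j/10^6}.$$
A complete set thus has at least $N^{j/10^6}$ elements. As $\ln\kappa\le10^5\gamma^2j$, this proves (b). □
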